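\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}\newtheorem{problem}{Problem}
\theoremstyle{remark}\newtheorem{remark}{Remark}

\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\range}{Range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sech}{sech}
\newcommand{\Rbb}{\mathbb R}
\newcommand{\Cbb}{\mathbb C}
\newcommand{\Tbb}{\mathbb T}
\newcommand{\Cfrak}{\mathfrak C}
\newcommand{\Cscr}{\mathscr C}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Ncal}{\mathcal N}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Worst-Case Number of Steps of a Continuation Solver for Parametric Spectral Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
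\maketitle

\begin{abstract}
A spectral density that matches a given state covariance can be computed by deforming a flat prior into the desired prior $\psi$, while an Euler predictor and an undamped Newton corrector track the spectral factor. This solver is known to terminate. We show that its worst-case number of steps is exponential. For every sufficiently small $\eta>0$ and all $1\le\nu<n$, we construct a scalar problem with complex data, a filter bank of order $n$, and a rational prior of degree at most $\nu$ with $\|\psi-1\|_\infty\le\eta$, on which every choice of step lengths needs at least $c_0\eta\exp(\eta\nu/180)$ steps. Conversely, $\sqrt n\exp(K(1+\eta\nu))$ equal steps suffice for every such prior, whatever the filter bank and the covariance. Here $c_0>0$ is absolute and $K$ depends only on the number of channels. For a fixed positive H\"older continuous prior and a fixed number of channels, $O(\sqrt n)$ steps suffice. A second example shows that the solution path itself can oscillate $2^{n-1}$ times.
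\end{abstract}

\section{Introduction}\label{sec:intro}

In the THREE approach to spectral estimation \cite{BGL00,GL03}, a stationary signal drives a bank of filters, and the spectrum is recovered from the covariance of the filter state. Many spectra fit the same covariance, and a prior density $\psi$ selects one of them. In the scalar case, rational priors of degree below the order of the bank give rise to the solutions of bounded complexity \cite{BLGM95,BGL00}. Multivariate signals with a scalar prior were treated in \cite{Avventi,Zhu17}.

The selected spectrum has to be found numerically. Enqvist \cite{Enqvist} proposed to start from the maximum entropy solution, deform the prior, and follow the solution in the coordinates of a spectral factor. Zhu \cite{Zhu} developed this idea for general multivariate filter banks. He proved that the solution is a $C^1$ function of the prior, and that a predictor-corrector algorithm reaches it in finitely many steps \cite[Theorem~4]{Zhu}. His step length comes from the Kantorovich theorem and from extrema over a compact neighborhood of the unknown path. It therefore depends on all the data in an unspecified way. Other continuation methods deform the covariance instead \cite{Georgiou06,CL20}. For general polynomial homotopies, the number of steps can be bounded by the condition length of the path \cite{DMS}, which must itself be estimated. We know of no lower bound for the algorithm of \cite{Zhu}, and of no upper bound that is uniform in the covariance.

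Here we determine how far the termination theorem of \cite{Zhu} can be improved. Consider filter banks of order $n$ with $m$ channels, and rational priors of degree at most $\nu\le n-m$ with $\|\psi-1\|_\infty\le\eta$. For $\eta$ below an absolute constant, the worst-case number of steps $\Ncal^*$, under the best choice of step lengths, satisfies
\begin{equation}\label{main}
c_0\,\eta\exp(\eta\nu/180)\ \le\ \Ncal^*\ \le\ \sqrt n\,\exp\big(K(1+\eta\nu)\big).
\end{equation}
The constant $c_0>0$ is absolute and $K$ depends only on $m$. For fixed $m$ and $\eta$ and for $\nu=n-m$, the worst case is thus $2^{\Theta(n)}$. The lower bound holds already for the covariance of white noise. The upper bound holds however ill-conditioned the covariance may be, and it follows from a more general estimate that gives $O(\sqrt n)$ steps for each fixed positive H\"older prior.

The lower bound concerns the undamped Newton corrector used in \cite{Zhu}. We also give an obstruction that does not involve the corrector. For an almost flat prior of degree $O(n/\eta)$, the spectrum at one frequency can cross a fixed interval $2^{n-1}$ times along the path. Both examples use complex data, as allowed in \cite{Zhu}, and poles very close to the unit circle.

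Several ideas have precedents. The use of widely separated scales to reduce a path to an explicit recursion is inspired by the exponential lower bound for the central path of linear programming in \cite{ABGJ}. Exponentially many reversals of a fixed-point homotopy appear in \cite{GPS}. Our oscillation argument is a form of Smale's horseshoe \cite{Smale}. The estimate behind the upper bound is related to Baxter's inequality for finite sections \cite{Baxter}, but it has to be uniform in the poles. The fact that two-sided bounds on a weight do not give uniform sup-norm estimates is familiar from orthogonal polynomials \cite{Denisov}.

Section~\ref{sec:problem} recalls the algorithm and defines its number of steps. Section~\ref{sec:lower} constructs the two examples. Section~\ref{sec:upper} estimates the inverse Jacobian and derives the upper bound.

\subsection*{Notations}

The unit circle is $\Tbb$, and $C_+(\Tbb)$ is the set of positive continuous functions on it. An integral without limits is taken over $\Tbb$ against $d\theta/2\pi$. We write $|\cdot|$ for the modulus of a number and the Frobenius norm of a matrix, and $\|F\|_\infty$ for the essential supremum of $|F|$ on $\Tbb$. A star denotes the conjugate transpose on $\Tbb$, continued rationally when needed. The \emph{degree} of a rational prior is the number of its poles in the open unit disk, counted with multiplicity.

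\section{Problem formulation}\label{sec:problem}

Let $G(z)=(zI-A)^{-1}B$, where $A\in\Cbb^{n\times n}$ is Schur stable, $B\in\Cbb^{n\times m}$ has full column rank, and $(A,B)$ is reachable. Let $\Gamma(\Phi)=\int G\Phi G^*$ for continuous Hermitian $\Phi$. The covariance $\Sigma$ belongs to the set $\range_+\Gamma$ of positive definite matrices in the range of $\Gamma$.

Let $\Cfrak$ be the real vector space of all $C\in\Cbb^{m\times n}$ such that $CB$ is lower triangular with real diagonal. The feasible set $\Cscr_+$ consists of those $C\in\Cfrak$ for which this diagonal is positive and $\Pi:=A-B(CB)^{-1}CA$ is Schur stable. Since
\[
\det (zCG)=\det(CB)\,\frac{\det(zI-\Pi)}{\det(zI-A)},
\]
stability of $\Pi$ means that $zCG$ is invertible for $|z|\ge1$. For $C\in\Cscr_+$ put
\begin{equation}\label{GC}
G_C:=G(CG)^{-1}=(I-z^{-1}\Pi)^{-1}B(CB)^{-1}.
\end{equation}
The moment map and its derivative in a direction $V\in\Cfrak$ are
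\begin{equation}\label{g}
g(\psi,C)=\int G_C\,\psi\, G_C^*,\qquad
g_2'(\psi,C;V)=-\int G_C\,\psi\,(Z+Z^*)\,G_C^*,\quad Z:=VG_C .
\end{equation}
We use the following well-posedness result.

\begin{theorem}[{\cite[Corollary~1]{Zhu}}]\label{thm:zhu}
For each $\psi\in C_+(\Tbb)$, the map $g(\psi,\cdot):\Cscr_+\to\range_+\Gamma$ is a diffeomorphism. For fixed $\Sigma$, the solution of $g(\psi,C)=\Sigma$ is a $C^1$ function of $\psi$.
\end{theorem}

Set $p_t=1+t(\psi-1)$ for $t\in[0,1]$. The \emph{solution path} $C(t)$ is defined by $g(p_t,C(t))=\Sigma$, and its spectrum is
\[
\Phi_t=p_t\,\big(G^*C(t)^*C(t)G\big)^{-1}.
\]
A \emph{step} of \cite[Algorithm~1]{Zhu} from $t$ to $\tau=t+\delta\le1$, where $\delta>0$, computes
\begin{equation}\label{step}
\begin{aligned}
C^{(0)}&=C(t)+\delta\,C'(t),\\
C^{(j+1)}&=C^{(j)}-g_2'(p_\tau,C^{(j)})^{-1}\big(g(p_\tau,C^{(j)})-\Sigma\big).
\end{aligned}
\end{equation}
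The step is \emph{successful} if all $C^{(j)}$ lie in the domain $\Cscr_+$ of the moment map and converge to $C(\tau)$. This is what the convergence proof in \cite{Zhu} establishes for small $\delta$. As there, arithmetic is exact and each step starts on the path.

Let $\Ncal(G,\Sigma,\psi)$ be the least number of consecutive successful steps that lead from $0$ to $1$. The lengths need not be equal, so a lower bound on $\Ncal$ applies to every adaptive rule.

\begin{problem}\label{prob}
Estimate the supremum $\Ncal^*$ of $\Ncal(G,\Sigma,\psi)$ over all filter banks of order $n$ with $m$ channels, all $\Sigma\in\range_+\Gamma$, and all rational priors of degree at most $\nu$ with $\|\psi-1\|_\infty\le\eta$.
\end{problem}

The iteration \eqref{step} commutes with invertible real-linear changes of coordinates in $\Cfrak$ and in $\range\Gamma$. We may therefore choose these coordinates freely.

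\section{Lower bounds on the number of steps}\label{sec:lower}

We take $m=1$ and $n=N+1$ until Remark~\ref{rem:m}. The poles of the prior and of the filter bank will approach $z=1$ on interlaced scales. When the scales separate, the moment equation becomes a recursion in one complex variable.

\subsection{Reduction to a recursion over scales}

We use the variable $s=(z-1)/(z+1)$. It sends $|z|>1$ to $\re s>0$, the point $z=\infty$ to $s=1$, and $z=1$ to $s=0$. Fix an integer $L\ge1$, and for $k=1,\dots,N$ fix $\gamma_k\in\Rbb$ and $\mu_k\in\Cbb$ with
\[
3|\gamma_k|<L,\qquad |\mu_k|=1,\qquad \alpha_k:=\re\mu_k>0 .
\]
For $0<\eps\le2^{-L}$ put $a_k=\eps^{2k}\mu_k$, $\lambda_0=0$ and $\lambda_k=(1-a_k)/(1+a_k)$. The filter bank is given by
\[
A=\operatorname{diag}(\lambda_0,\dots,\lambda_N),\qquad B=(1,\dots,1)^\top .
\]
The $\lambda_k$ are distinct points of the open disk, so this pair is stable and reachable. The prior is
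\begin{equation}\label{prior}
\psi=1+\sum_{k=1}^N\gamma_k\re\varphi(s/\eps^{2k-1})\quad(s\in i\Rbb),\qquad
\varphi(s)=\frac iL\sum_{l=0}^{L-1}\frac1{1+4^ls}.
\end{equation}
Its degree is $L$ times the number of nonzero $\gamma_k$. For real $x$ we have $|\re(i/(1+ix))|\le\min\{|x|,1/|x|\}$, and successive numbers $4^l/\eps^{2k-1}$ have ratio at least $4$. Summing two geometric series gives
\begin{equation}\label{flat}
\|\psi-1\|_\infty\le3\max_k|\gamma_k|/L<1 .
\end{equation}

Next we choose coordinates. The function $W=zCG$ can be written uniquely as
\begin{equation}\label{W}
W(s)=X_0+\sum_{k=1}^N(X_k-X_{k-1})\frac{a_k(1-s)}{s+a_k}.
\end{equation}
Here $X_0=CB$, and $X_N$ is the value at $z=1$. Thus $C\mapsto X$ is a linear bijection of $\Cfrak$ onto $\Rbb\times\Cbb^N$.

For a density $\Phi$, let $f$ be the function that is analytic in $\re s>0$, has real part $\Phi$ on the boundary, and is real at $s=1$. Put $w_0=f(1)$ and $w_k=f(\bar a_k)$. In the variable $z$ this reads $w_k=\int\Phi\,(1+\bar\lambda_kz)/(1-\bar\lambda_kz)$, which gives the Pick matrix
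\[
\Gamma(\Phi)_{jk}=\frac{\bar w_j+w_k}{2(1-\lambda_j\bar\lambda_k)} .
\]
Hence $w\in\Rbb\times\Cbb^N$ is a linear coordinate on $\range\Gamma$, and $w=(1,\dots,1)$ represents $\int GG^*$. We write $w=\Gcal_\eps(t,X)$ for the map $g(p_t,C)$ in these coordinates.

To describe its limit, set $\rho_k=\mu_kX_k/X_{k-1}$ and $x_k=|X_k|^{-2}$, and define
\begin{align*}
\Omega&=\{X:\ X_0>0,\ X_k\ne0\text{ and }\re\rho_k>0\text{ for }k\ge1\},\\
\Wcal&=\{w:\ w_0>0,\ r_k:=\re w_k>0\text{ for }k\ge1\}.
\end{align*}
For $X\in\Omega$, let $\beta_k=x_{k-1}(\mu_k-\rho_k)(\bar\mu_k+\rho_k)/\re\rho_k$. Define $w=\Gcal_0(t,X)$ by $f_0=w_0=x_0$ and
\begin{equation}\label{G0}
f_k^-=f_{k-1}+it\gamma_kx_{k-1},\qquad
w_k=f_k^-+\frac{\beta_k}{\bar\mu_k+\rho_k},\qquad
f_k=f_k^-+\frac{\beta_k}{\rho_k}.
\end{equation}

\begin{lemma}\label{lem:rec}
The map $\Gcal_0(t,\cdot)$ is a diffeomorphism of $\Omega$ onto $\Wcal$. Moreover $\re f_k=x_k$, $r_k=\alpha_kx_{k-1}/\re\rho_k$, and
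\begin{subequations}\label{rec}
\begin{align}
f_k^-&=f_{k-1}+it\gamma_k\re f_{k-1},\label{reca}\\
\alpha_k(f_k^--w_k)&=r_k(\rho_k-\mu_k),\label{recb}\\
\alpha_k(f_k-w_k)&=r_k(\rho_k^{-1}-\bar\mu_k).\label{recc}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Partial fractions give
\begin{equation}\label{pf}
x_{k-1}\left|\frac{\sigma+\mu_k}{\sigma+\rho_k}\right|^2=x_{k-1}+\re\frac{\beta_k}{\sigma+\rho_k},\qquad\sigma\in i\Rbb .
\end{equation}
At $\sigma=0$ this says $x_k=x_{k-1}+\re(\beta_k/\rho_k)$. So $\re f_k=x_k$ by induction, and \eqref{reca} follows. By \eqref{G0},
\[
w_k-f_k^-=x_{k-1}\frac{\mu_k-\rho_k}{\re\rho_k},\qquad f_k-w_k=(w_k-f_k^-)\frac{\bar\mu_k}{\rho_k}.
\]
The real part of the first identity is the formula for $r_k$. Substituting that formula yields \eqref{recb} and \eqref{recc}.

Conversely, let $w\in\Wcal$. Put $f_0=w_0$ and $X_0=w_0^{-1/2}$, solve \eqref{rec} successively for $f_k^-$, $\rho_k$, $f_k$, and set $X_k=\bar\mu_k\rho_kX_{k-1}$. The real parts of \eqref{rec} give $\re\rho_k=\alpha_k\re f_{k-1}/r_k$ and $\re f_k=\re f_{k-1}/|\rho_k|^2$. By induction $\re\rho_k>0$ and $\re f_k=x_k$, so the above computation can be reversed. This defines a smooth inverse.
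\end{proof}

\begin{lemma}\label{lem:limit}
\emph{(i)} If $(\eps,X)$ is close enough to a point of $\{0\}\times\Omega$ and $\eps>0$, then $X$ represents an element of $\Cscr_+$. The map $(\eps,t,X)\mapsto\Gcal_\eps(t,X)$ extends smoothly to a neighborhood of $\{0\}\times[0,1]\times\Omega$, with value $\Gcal_0$ at $\eps=0$.

\emph{(ii)} Suppose that $\re(\mu_kX_k\bar X_{k-1})<0$ for some $k$. If $(\eps,X')$ is close enough to $(0,X)$ and $\eps>0$, then $X'$ does not represent an element of $\Cscr_+$.
\end{lemma}

\begin{proof}
For $\sigma\ne0$, the following rational expressions are regular at $\eps=0$, and \eqref{prior} and \eqref{W} give their values there:
\begin{equation}\label{scales}
W(\eps^{2k-1}\sigma)\to X_{k-1},\qquad
(\sigma+\mu_k)W(\eps^{2k}\sigma)\to X_{k-1}\sigma+\mu_kX_k,\qquad
p_t(\eps^{2k}\sigma)\to1 .
\end{equation}
The last limit holds because $\varphi+\varphi^*$ vanishes at $0$ and at $\infty$.

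Suppose that $X_{k-1}X_k\ne0$. By the implicit function theorem, the polynomial $W(s)\prod_l(s+a_l)$ has a zero $-\eps^{2k}\rho_k^\eps$, where $\rho_k^\eps$ is smooth in $(\eps,X)$ and $\rho_k^0=\rho_k$. In case (ii) this zero lies in the right half-plane, which proves the claim. In case (i) we obtain $N$ distinct zeros in the left half-plane. The polynomial has degree at most $N$, so it has no other zeros and $W(\infty)\ne0$. Hence $C\in\Cscr_+$.

In case (i), the poles of $\Phi=p_t/(WW^*)$ in the left half-plane are at most simple. Write each as $-\eps^j\sigma$ and its residue as $\eps^j\beta/2$. By \eqref{scales}, both $\sigma$ and $\beta$ are smooth in $(\eps,t,X)$ near $\eps=0$. There are two kinds of poles.
\begin{itemize}
\item For $j=2k-1$ there are $L$ poles of the prior, with $\sigma=4^{-l}$. At $\eps=0$, each has $\beta/\sigma=it\gamma_kx_{k-1}/L$.
\item For $j=2k$ there is one pole, with $\sigma=\rho_k^\eps$. At $\eps=0$ it has $\beta=\beta_k$, by \eqref{pf}.
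\end{itemize}
Summing over the poles, we have
\[
f(s)=|W(\infty)|^{-2}+i\chi+\sum\frac{\eps^j\beta}{s+\eps^j\sigma},
\]
where the real constant $\chi$ makes $f(1)$ real. The first two terms are smooth and tend to $x_0$ and $0$. Each summand is smooth at $s=1$ and tends to $0$ there. At $s=\eps^{2k}\bar\mu_k$ it is also smooth, with limit $\beta/\sigma$ if $j<2k$, limit $\beta/(\bar\mu_k+\sigma)$ if $j=2k$, and limit $0$ if $j>2k$. These limits add up to \eqref{G0}.
\end{proof}

\begin{proposition}\label{prop:transfer}
Fix $w\in\Wcal$ and let $X(t)$ solve $\Gcal_0(t,X)=w$. For small $\eps>0$, the vector $w$ represents a matrix $\Sigma\in\range_+\Gamma$. As $\eps\to0$, the coordinates of the solution path converge to $X(\cdot)$ in $C^1[0,1]$.

Suppose further that $\hat X=X(t)+(\tau-t)X'(t)$ lies in $\Omega$ for all $(t,\tau)$ in a compact set. Then, uniformly on that set, the coordinates of $C^{(1)}$ converge to the first Newton iterate for the equation $\Gcal_0(\tau,\cdot)=w$, started at $\hat X$.
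\end{proposition}

\begin{proof}
The Jacobian of $\Gcal_0$ in $X$ is invertible on $\Omega$ by Lemma~\ref{lem:rec}. Lemma~\ref{lem:limit}(i), the implicit function theorem, and compactness of $[0,1]$ give feasible solutions of $\Gcal_\eps(t,X)=w$ that are smooth in $(\eps,t)$ up to $\eps=0$. By Theorem~\ref{thm:zhu}, $\Sigma\in\range_+\Gamma$ and these solutions form the solution path. The predictor and the first Newton iterate are then continuous in $(\eps,t,\tau)$ up to $\eps=0$, which gives the last claim.
\end{proof}

\subsection{Failure of the corrector}

We now choose the parameters so that, for every $t$, the solution of \eqref{rec} is an unstable periodic orbit in $k$. The Newton step will amplify the error of the predictor from one period to the next.

Let $L=1$ and $w=(1,\dots,1)$. Let $\gamma>0$ be small and let $J\ge1$ satisfy $6(J+1)\le N$. For $1\le k\le6(J+1)$, repeat the following values with period six, where $\mu=(1+i)/\sqrt2$ and $u=u_t=1+it\gamma$:
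\begin{equation}\label{table}
\begin{array}{c|cccccc}
k&1&2&3&4&5&6\\\hline
\gamma_k&\gamma&2\gamma&\gamma&-\gamma&-2\gamma&-\gamma\\
\mu_k&1&1&\mu&1&1&\mu\\\hline
f_k^-&u&1/\bar u&1&\bar u&1/u&1\\
\rho_k&u&1/\bar u&\mu&\bar u&1/u&\mu\\
f_k&1/u&\bar u&1&1/\bar u&u&1\\
X_k&u&u/\bar u&u/\bar u&u&1&1
\end{array}
\end{equation}
The first two rows are the parameters. The other four give the solution of \eqref{rec} with $f_0=X_0=1$, as substitution shows. For $k>6(J+1)$ take $\gamma_k=0$ and $\mu_k=1$, so that $X_k=1$.

\begin{proposition}\label{prop:newton}
There are absolute constants $\bar\gamma,K_0>0$ with the following property. Suppose that $0<\gamma\le\bar\gamma$, $0\le t<\tau\le1$, $\tau\ge1/2$, and
\begin{equation}\label{delta0}
\delta=\tau-t\ \ge\ \delta_0:=K_0\gamma^{-1}\exp(-\gamma J/5).
\end{equation}
Then the predictor $\hat X$ lies in $\Omega$, and the first Newton iterate $\tilde X$ for $\Gcal_0(\tau,\cdot)=w$ satisfies
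\[
\re\big(\tilde X_{6J+1}\overline{\tilde X_{6J}}\big)<0 .
\]
\end{proposition}

\begin{proof}
All constants in $O(\cdot)$ are absolute. A hat marks a quantity evaluated at $(\tau,\hat X)$. Unmarked quantities belong to the exact solution at $\tau$.

\emph{1) The predictor.} The function $u_t$ is affine in $t$, so only the entries $u/\bar u=2/\bar u-1$ are predicted with an error. For them,
\[
\hat X_k=(1+\xi)X_k,\qquad \xi=\frac{2\delta^2\gamma^2}{\bar u_t^2u_\tau}=2\delta^2\gamma^2(1+O(\gamma)).
\]
In each period, therefore, $\hat\rho_2=(1+\xi)\rho_2$ and $\hat\rho_4=\rho_4/(1+\xi)$, and the other $\hat\rho_k$ are exact. In particular $\hat X_k=1+O(\gamma)$ and $\hat\rho_k=\mu_k+O(\gamma)$, so $\hat X\in\Omega$. Lemma~\ref{lem:rec} gives $\hat r_k=1+O(\gamma)$. From now on $k\le6(J+1)$. In this range, $\hat\rho_k$ and $\hat r_k$ have period six.

\emph{2) The Newton equation.} Let a dot denote the derivative at $\hat X$ in the direction $\dot X=\tilde X-\hat X$. The Newton equation says that $\hat w_k+\dot w_k=1$. Hence $\hat r_k+\dot r_k=1$, and $\dot X_0=0$. Put
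\[
e_k=\hat f_k+\dot f_k-f_k,\qquad e_k^-=\hat f_k^-+\dot f_k^--f_k^-,
\]
so that $e_0=0$. To each relation \eqref{rec} at $\hat X$, add its derivative and subtract the same relation for the exact solution. We get
\begin{subequations}
\begin{align}
e_k^-&=e_{k-1}+i\tau\gamma_k\re e_{k-1},\label{ea}\\
\alpha_ke_k^-&=\hat\rho_k-\rho_k+\hat r_k\dot\rho_k,\label{eb}\\
\alpha_ke_k&=\hat\rho_k^{-1}-\rho_k^{-1}-\hat\rho_k^{-2}\hat r_k\dot\rho_k .
\end{align}
\end{subequations}
Elimination of $\dot\rho_k$ leaves
\begin{equation}\label{ec}
e_k=-\hat\rho_k^{-2}(e_k^-+b_k),\qquad b_k:=\frac{(\hat\rho_k-\rho_k)^2}{\alpha_k\rho_k}.
\end{equation}
In each period, $b_2$ and $b_4$ equal $\xi^2(1+O(\gamma))$ and the other $b_k$ vanish.

\emph{3) One period.} We compute the affine map $e_0\mapsto e_6$ defined by \eqref{ea} and \eqref{ec}, for an arbitrary initial value. Let $m_k=\prod_{l=1}^k(-\hat\rho_l^{-2})$. Then
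\[
(m_0,\dots,m_5)=(1,-1,1,i,-i,i)+O(\gamma).
\]
Since $\hat X_6=\hat X_0$, we have $m_6=\mu^{-4}=-1$ exactly. The quotient $v_k=e_k/m_k$ obeys
\[
v_k=v_{k-1}+i\tau\gamma_km_{k-1}^{-1}\re(m_{k-1}v_{k-1})+b_k/m_{k-1}.
\]
Up to $O(\gamma^2|v_{k-1}|)$, the middle term is $i\tau\gamma_k\re v_{k-1}$ for $k=1,2,3$, and $-\tau\gamma_k\im v_{k-1}$ for $k=4,5,6$. The two nonzero source terms are $-\xi^2(1+O(\gamma))$ and $-i\xi^2(1+O(\gamma))$. Identify $\Cbb$ with $\Rbb^2$. From $e_6=-v_6$ and periodicity we obtain
\begin{equation}\label{mono}
e_{6l+6}=b-Me_{6l},\qquad
M=\begin{bmatrix}1&4\tau\gamma\\4\tau\gamma&1\end{bmatrix}+O(\gamma^2),\qquad
b=4\delta^4\gamma^4(1+i+O(\gamma)),
\end{equation}
where $M$ and $b$ do not depend on $l$.

Since $\tau\ge1/2$ and $\gamma$ is small, $M$ has positive entries and its column sums are at least $\exp\gamma$. The fixed point of \eqref{mono} is
\[
e_*=(I+M)^{-1}b=2\delta^4\gamma^4(1+i+O(\gamma)).
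\]
Both of its coordinates are at least $\delta^4\gamma^4$, and $|e_*|\le1$. From $e_0=0$ we get $e_{6l}=e_*-(-M)^le_*$. Consequently,
\begin{equation}\label{growth}
|e_{6J}|\ge\delta^4\gamma^4\exp(\gamma J)-1,\qquad
\sum_{l=0}^{J-1}e_{6l}=Je_*-(I+M)^{-1}e_{6J}.
\end{equation}

\emph{4) The iterate.} Write $\tilde X_k=\hat X_k(1+y_k)$, so that $y_0=0$. By \eqref{eb},
\[
y_k-y_{k-1}=\frac{\dot\rho_k}{\hat\rho_k}=\frac{\alpha_ke_k^-+\rho_k-\hat\rho_k}{\hat r_k\hat\rho_k}.
\]
Together with \eqref{ea}, \eqref{ec} and $1+\bar\mu_k^2=2\alpha_k\bar\mu_k$, this gives
\begin{equation}\label{incr}
y_k-y_{k-1}=\alpha_k\bar\mu_ke_{k-1}+\ell_k(e_{k-1}),\qquad
e_k-e_{k-1}=-2\alpha_k\bar\mu_ke_{k-1}+\ell_k'(e_{k-1}).
\end{equation}
Here $\ell_k$ and $\ell'_k$ are real-affine maps of period six in $k$, all of whose coefficients are $O(\gamma)$. The leading terms cancel in $q_k:=y_k+e_k/2$. Thus $q_{6l+6}-q_{6l}=\ell(e_{6l})$ for a single affine map $\ell$ with coefficients $O(\gamma)$. The second formula in \eqref{growth} now shows that $|q_{6J}|=O(\gamma J+\gamma|e_{6J}|)$. Using \eqref{incr} once more, with $\mu_{6J+1}=1$, we find
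\[
\tilde X_{6J}=-\tfrac12e_{6J}+O(1+\gamma J+\gamma|e_{6J}|),\qquad
\tilde X_{6J+1}=\tfrac12e_{6J}+O(1+\gamma J+\gamma|e_{6J}|).
\]
The claim follows if $\gamma$ is small and $|e_{6J}|\ge K_1(1+\gamma J)$, where $K_1$ is a large absolute constant. Since $1+\gamma J\le5\exp(\gamma J/5)$, this is ensured by \eqref{delta0} and \eqref{growth} when $K_0^4=5(K_1+1)$.
\end{proof}

The lower bound now follows by passing from $\eps=0$ to small positive $\eps$.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $\eta_0\in(0,1/2]$ with the following property. Let $0<\eta\le\eta_0$ and $1\le\nu<n$. Then there exist a scalar filter bank $G$ of order $n$ with complex coefficients, and a rational prior $\psi$ of degree at most $\nu$ with $\|\psi-1\|_\infty\le\eta$, such that for $\Sigma=\int GG^*$,
\[
\Ncal(G,\Sigma,\psi)\ge c_0\,\eta\exp(\eta\nu/180).
\]
\end{theorem}

\begin{proof}
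For $\nu<12$ the claim is trivial if $c_0$ is small. Otherwise use \eqref{table} with $\gamma=\eta/6$ and $J=\lfloor\nu/6\rfloor-1$. The prior has degree $6(J+1)\le\nu$, and $\|\psi-1\|_\infty\le\eta$ by \eqref{flat}.

The pairs $(t,\tau)$ allowed in Proposition~\ref{prop:newton} form a compact set. By Proposition~\ref{prop:transfer} and Lemma~\ref{lem:limit}(ii), there is one $\eps>0$ for which $C^{(1)}\notin\Cscr_+$ at all these pairs. For this $\eps$, every successful step that ends in $[1/2,1]$ is shorter than $\delta_0$. Such steps must cover $[1/2,1]$, so
\[
\Ncal\ge\frac1{2\delta_0}=\frac{\eta}{12K_0}\exp(\eta J/30).
\]
It remains to use $J\ge\nu/6-2$.
\end{proof}

\begin{remark}\label{rem:m}
The theorem extends to $m$ channels whenever $\nu\le n-m$. Take the scalar example of order $n-m+1$ and replace $A,B,\Sigma$ by $A\oplus0_{m-1}$, $B\oplus I_{m-1}$, $\Sigma\oplus I_{m-1}$. On block diagonal parameters, the moment map and its Jacobian act blockwise. By the uniqueness in Theorem~\ref{thm:zhu}, the path, its tangent, and the Newton directions are block diagonal. Their first blocks are those of the scalar example.
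\end{remark}

\subsection{Oscillation of the solution path}

The limiting path in \eqref{table} is very simple, and the difficulty there comes from the corrector. Larger values of $\gamma_k$ make the path itself complicated. We keep the prior almost flat by increasing $L$.

\begin{theorem}\label{thm:osc}
Let $0<\eta<1$, $R>1$ and $n\ge2$. There is a scalar problem of order $n$ with complex data and with the following properties. The prior is rational of degree $(n-1)\lceil96R^2/\eta\rceil$, satisfies $\|\psi-1\|_\infty\le\eta$, and equals $1$ at $z=1$. At some $2^{n-1}+1$ increasing values of $t$, the value of $\Phi_t$ at $z=1$ is alternately smaller than $1$ and larger than $R$.
\end{theorem}

\begin{proof}
Put $S=4R$ and choose
\[
\mu_k=1,\qquad\gamma_k=2S^2,\qquad L=\lceil6S^2/\eta\rceil,\qquad w_0=2,\qquad w_k=S+3ikS^2 .
\]
The claims about the prior follow from \eqref{prior} and \eqref{flat}. In terms of $u_k=f_k-3ikS^2$ and $v_k=f_k^--3ikS^2$, the recursion \eqref{rec} becomes
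\[
u_0=2,\qquad v_k=u_{k-1}+iS^2(2t\re u_{k-1}-3),\qquad u_k=S^2/v_k .
\]
Call a closed subinterval of $[1/2,1]$ \emph{$k$-good} if $1\le\re v_k\le S$ on it, $\im v_k\le-S^2/2$ at one end, and $\im v_k\ge S^2/2$ at the other. The interval $[1/2,1]$ is $1$-good, because $v_1=2+iS^2(4t-3)$.

On a $k$-good interval,
\[
|\im u_k|\le\frac{S^2}{2\re v_k}\le\frac{S^2}2 .
\]
At both ends, $\re u_k\le S^2/(2|\im v_k|)\le1$. At an interior point where $\im v_k=0$, we have $\re u_k\ge S$. So there are two subintervals with disjoint interiors, on each of which $\re u_k=\re v_{k+1}$ stays in $[1,S]$ and takes the values $1$ and $S$ at the ends. At these ends we have, respectively,
\[
\im v_{k+1}\le\frac{S^2}2-S^2,\qquad \im v_{k+1}\ge-\frac{S^2}2+S^2(S-3)\ge\frac{S^2}2 .
\]
Both subintervals are therefore $(k+1)$-good.

By induction there are $2^{N-1}$ intervals that are $N$-good and have disjoint interiors. Hence $\re u_N=|X_N|^{-2}$ is alternately at most $1$ and at least $4R$ at $2^N+1$ points. For $\eps>0$, the value of $\Phi_t$ at $z=1$ is $|X_N|^{-2}$. By Proposition~\ref{prop:transfer}, it is alternately below $2$ and above $2R$ at the same points when $\eps$ is small. Replacing $\Sigma$ by $\Sigma/2$ halves $\Phi_t$ and completes the proof.
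\end{proof}

\begin{corollary}
In the example of Theorem~\ref{thm:osc}, let $\tilde C:[0,1]\to\Cscr_+$ be piecewise polynomial in $t$, of degree at most $d$. Suppose that for every $t$, the spectrum $p_t|\tilde C(t)G|^{-2}$ is within a factor $\sqrt R$ of $\Phi_t$ at $z=1$. Then $\tilde C$ has more than $2^{n-1}/(2d+1)$ pieces.
\end{corollary}

\begin{proof}
The function $|\tilde C(t)G(1)|^2-R^{-1/2}$ alternates strictly in sign at the points of Theorem~\ref{thm:osc}. On each piece it is a real polynomial of degree at most $2d$. A piece thus contains at most $2d+1$ of the points.
\end{proof}

\begin{remark}
Both examples can be moved to the classical covariance extension problem, where $G_0=(z^{-n},\dots,z^{-1})^\top$. For $m=1$, reachability gives $G=TG_0/\chi$, with $T$ invertible and $\chi=z^{-n}\det(zI-A)$. The linear changes $C\mapsto CT$ and $\Sigma\mapsto T^{-1}\Sigma T^{-*}$ identify the two feasible sets and the two moment maps. They preserve $\Ncal$ and divide $\Phi_t$ by the fixed function $|\chi|^2$. The effect of this factor at $z=1$ is removed by rescaling $\Sigma$.
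\end{remark}

\section{A step length independent of the covariance}\label{sec:upper}

We return to general $m$ and use the variable $\zeta=z^{-1}$, so that stable functions are analytic in the unit disk. The Hardy spaces $H^2$ and $H^\infty$ refer to this variable. The projection $P_+$ keeps the nonnegative powers of $\zeta$, and $P_-=I-P_+$.

\subsection{Estimate of the inverse Jacobian}

For $|a|<1$, let $k_a=\sqrt{1-|a|^2}/(1-\bar a\zeta)$, so that $|k_a|^2$ is the Poisson kernel. Put
\[
\langle F\rangle_a=\int F|k_a|^2,\qquad \|F\|_a^2=\int|F|^2|k_a|^2,\qquad \omega_F(a)=\|F-\langle F\rangle_a\|_a .
\]
The supremum of $\omega_F$ is the Garsia norm of $F$ \cite{Garnett}. We shall need its integral along radii:
\begin{equation}\label{D}
D(F)=\sup_\theta\int_0^1\omega_F(re^{i\theta})\frac{dr}{1-r^2},\qquad \|F\|_D=\|F\|_\infty+D(F).
\end{equation}
The Cauchy formula $(P_+F)'(a)=\int F\bar\zeta(1-a\bar\zeta)^{-2}$ shows that
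\begin{equation}\label{cauchy}
(1-|a|^2)\,|(P_+F)'(a)|\le\int|F-F_0|\,|k_a|^2\qquad\text{whenever }F_0^*\in H^2 .
\end{equation}

In the next lemma, part (b) rests on a standard property of Hankel operators \cite{Peller}. Part (c) is a variant of Grigoryan's estimate for the holomorphic part of a meromorphic function \cite{Grigoryan}. We include the short proofs.

\begin{lemma}\label{lem:D}
\emph{(a)} $\|F_1F_2\|_D\le\|F_1\|_D\|F_2\|_D$ and $\|F^*\|_D=\|F\|_D$.

\emph{(b)} For $h_1,h_2\in H^\infty$, the functions $P_+(h_1^*Fh_2^*)$ and $P_-(h_1Fh_2)$ have $\|\cdot\|_D$-norm at most $2\|h_1\|_\infty\|h_2\|_\infty\|F\|_D$.

\emph{(c)} Let $F$ be Hermitian, and let $b$ be a scalar Blaschke product of degree $d$ with $bF\in H^\infty$. Then $D(F)\le2D(b)\|F\|_\infty\le2\pi d\|F\|_\infty$.
\end{lemma}

\begin{proof}
(a) The number $\omega_F(a)$ is the $\|\cdot\|_a$-distance from $F$ to the constants. Comparing $F_1F_2$ with $\langle F_1\rangle_a\langle F_2\rangle_a$ gives
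\begin{equation}\label{leibniz}
\omega_{F_1F_2}\le\|F_1\|_\infty\omega_{F_2}+\|F_2\|_\infty\omega_{F_1},
\end{equation}
which implies the first claim. The second is clear.

(b) Let $h=P_+(h_1^*Fh_2^*)$. The function $(h-h(a))\bar k_a$ lies in $\zeta H^2$. It differs from $h_1^*(F-\langle F\rangle_a)h_2^*\bar k_a$ by a function with no positive powers of $\zeta$, so it is an orthogonal projection of the latter. Hence
\begin{equation}\label{hankel}
\omega_h\le\|h_1\|_\infty\|h_2\|_\infty\,\omega_F .
\end{equation}
By \eqref{cauchy}, $(1-|a|^2)|h'(a)|\le\omega_h(a)$. Integration along radii gives $\|h\|_\infty\le|h(0)|+D(h)$, and the bound for $h$ follows. The bound for $P_-$ follows by taking adjoints and dropping the constant term.

(c) We have $F=b(bF)^*$, and $F$ differs from $P_+F+(P_+F)^*$ by a constant. So \eqref{hankel} gives $\omega_F\le2\|F\|_\infty\omega_b$. By \eqref{leibniz}, it remains to show that $D(b)\le\pi$ for a single Blaschke factor. Let its zero have modulus $\tanh x_0$, and let $|a|=r=\tanh x$. Then
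\[
\omega_b(a)=\sqrt{1-|b(a)|^2}\le\sech(x-x_0).
\]
Finally, $dr/(1-r^2)=dx$ and $\int_{-\infty}^\infty\sech x\,dx=\pi$.
\end{proof}

\begin{lemma}\label{lem:U}
For each $C\in\Cscr_+$ there is an $m\times m$ function $U\in H^\infty$, unitary on $\Tbb$ and vanishing at $\zeta=0$, with the following properties.

\emph{(a)} If $Z=VG_C$ with $V\in\Cbb^{m\times n}$, then $U(Z+Z^*)\in\zeta H^\infty$.

\emph{(b)} A Hermitian $\Delta\in L^2$ satisfies $\int G_C\Delta G_C^*=0$ if and only if $\Delta=HU+U^*H^*$ for some $H\in H^2$.
\end{lemma}

\begin{proof}
By \eqref{GC}, the rows of $G_C$ span a finite-dimensional subspace of the row-vector space $H^2$ that is invariant under the backward shift. The Beurling--Lax theorem \cite{Lax} states that a shift-invariant subspace of finite codimension has the form $H^2U$, where $U\in H^\infty$ is square and unitary on $\Tbb$. Apply it to the orthogonal complement of this span. Since $CG_C=I$, the span contains the constants, and so $U(0)=0$.

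The rows of $Z$ are orthogonal to $H^2U$, which means that $UZ^*\in\zeta H^2$. Also $UZ\in\zeta H^2$, and both functions are bounded. This proves (a).

If $H\in H^2$, the rows of $G_CHU$ lie in $H^2U$, so $\int G_CHUG_C^*=0$. This gives one direction of (b). Conversely, multiply $\int G_C\Delta G_C^*=0$ by $C$ on the left to get $\int\Delta G_C^*=0$. Then $P_+\Delta=HU$ for some $H\in H^2$. This function has no constant term, so $\Delta=HU+U^*H^*$.
\end{proof}

From now on let $\psi\in C_+(\Tbb)$ satisfy $\kappa^{-1}\le\psi\le\kappa$ and $D(\psi)<\infty$. We write $x\lesssim y$ if
\[
x\le\exp\big(K(1+D(\psi))\big)\,y
\]
for some $K$ that depends only on $m$ and $\kappa$. For $p=p_t$ we have $\kappa^{-1}\le p\le\kappa$, $\omega_p\le\omega_\psi$ and $\omega_{1/p}\le\kappa^2\omega_p$. In particular $\|p\|_D\lesssim1$ and $\|p^{-1}\|_D\lesssim1$.

\begin{proposition}\label{prop:inverse}
Let $C\in\Cscr_+$, $V\in\Cfrak$, $Z=VG_C$ and $p=p_t$. Let $E$ be Hermitian with $\|E\|_D<\infty$, and suppose that
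\[
\int G_C\,p\,(Z+Z^*)\,G_C^*=\int G_CEG_C^* .
\]
Then $Z=Q+p^{-1}HU$, where $H\in H^\infty$, $p(Q+Q^*)=E$, and $\|Q\|_D+\|H\|_D\lesssim\|E\|_D$. In particular, $\|Z\|_\infty\lesssim\|E\|_D$.
\end{proposition}

\begin{proof}
Put $Y=Z+Z^*$ and $M=UY$. By Lemma~\ref{lem:U}, $M\in\zeta H^\infty$ and
\begin{equation}\label{pY}
pY=E+HU+U^*H^*
\end{equation}
for some $H\in H^2$. Multiply by $Y$, take the trace, and integrate against $|k_a|^2$. Since $HM$ is analytic, we obtain
\[
\kappa^{-1}\|Y\|_a^2\le\|E\|_\infty\|Y\|_a+2\re\trace\big(H(a)M(a)\big).
\]
Now $|M(a)|\le\|Y\|_a$ and $M(0)=0$. Therefore
\begin{equation}\label{local}
\|Y\|_a\le\kappa\big(\|E\|_\infty+2|H(a)|\big),\qquad\|Y\|_0\le\kappa\|E\|_\infty .
\end{equation}
Next multiply \eqref{pY} by $U^*$ on the right and apply $P_+$. The term $(UHU)^*$ disappears, and we get
\begin{equation}\label{H}
H=h-P_+(EU^*),\qquad h:=P_+(pM^*).
\end{equation}
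We have $|h(0)|\le\kappa\|Y\|_0\le\kappa^2\|E\|_\infty$. Inequality \eqref{cauchy} with $F_0=\langle p\rangle_aM^*$, followed by the Cauchy--Schwarz inequality, gives
\begin{equation}\label{hprime}
(1-|a|^2)|h'(a)|\le\omega_p(a)\|Y\|_a .
\end{equation}

Fix $\theta$, let $a=re^{i\theta}$, and set
\[
v(r)=\|E\|_\infty+2\|P_+(EU^*)\|_\infty+2|h(a)| .
\]
By Lemma~\ref{lem:D}(b), $v(0)\lesssim\|E\|_D$. By \eqref{local} and \eqref{H}, $\|Y\|_a\le\kappa v(r)$. Then \eqref{hprime} shows that, almost everywhere,
\[
v'(r)\le\frac{2\kappa\,\omega_p(re^{i\theta})}{1-r^2}\,v(r).
\]
Gronwall's inequality yields $v(r)\le v(0)\exp(2\kappa D(\psi))$. Since $Y$ is continuous, letting $r\to1$ gives $\|Y\|_\infty\lesssim\|E\|_D$. As $\|M\|_\infty=\|Y\|_\infty$, formula \eqref{H} and Lemma~\ref{lem:D}(b) give $\|H\|_D\lesssim\|E\|_D$.

Finally put $Q=Z-p^{-1}HU$. By \eqref{pY}, $p(Q+Q^*)=E$. From $Z=P_+Y-Z(0)^*$ we get
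\[
Q=P_+(p^{-1}E)-P_-(p^{-1}HU)+P_+\big(p^{-1}(HU)^*\big)-Z(0)^* .
\]
The first three terms have norm $\lesssim\|E\|_D$ by Lemma~\ref{lem:D}(a),(b), where we take $F=p^{-1}$ in the second and third. The matrix $Z(0)=VB(CB)^{-1}$ is lower triangular with real diagonal. Hence $|Z(0)|\le|Z(0)+Z(0)^*|\le\|Y\|_\infty$, which bounds the last term.
\end{proof}

\subsection{Convergence analysis}

We measure each correction relative to the current spectral factor. If $C\in\Cscr_+$, $V\in\Cfrak$ and $Z=VG_C$, then $(C+V)G=(I+Z)CG$. If $\|Z\|_\infty<1$, then $I+Z$ is invertible on the closed disk and $I+Z(0)$ has positive diagonal. In that case,
\begin{equation}\label{update}
C+V\in\Cscr_+,\qquad G_C=G_{C+V}(I+Z).
\end{equation}

\begin{theorem}\label{thm:upper}
Let $\psi\in C_+(\Tbb)$ satisfy $\kappa^{-1}\le\psi\le\kappa$ and $D(\psi)<\infty$. There is a constant $K$, depending only on $m$ and $\kappa$, such that every step of length
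\[
\delta\le n^{-1/2}\exp\big(-K(1+D(\psi))\big)
\]
is successful. This holds for every filter bank of order $n$ with $m$ channels and every $\Sigma\in\range_+\Gamma$.
\end{theorem}

\begin{proof}
Write $G_j=G_{C^{(j)}}$. We shall represent the residuals as
\begin{equation}\label{res}
g(p_\tau,C^{(j)})-\Sigma=\int G_jE_jG_j^*
\end{equation}
with Hermitian functions $E_j$. By \eqref{g} and Proposition~\ref{prop:inverse}, the correction $Z_j=(C^{(j+1)}-C^{(j)})G_j$ then satisfies $\|Z_j\|_\infty\lesssim\|E_j\|_D$.

\emph{1) The predictor.} Let $C=C(t)$, $p=p_t$ and $Z=C'(t)G_C$. Differentiating the moment equation shows that Proposition~\ref{prop:inverse} applies with $E=(\psi-1)I$. Thus $Z=Q+p^{-1}HU$, where $p(Q+Q^*)=(\psi-1)I$ and $\|Q\|_D,\|H\|_D,\|Z\|_\infty\lesssim1$.

Assume that $\delta\|Z\|_\infty\le1/2$, so that $C^{(0)}\in\Cscr_+$. Put
\[
T=I+\delta Z,\qquad \Delta=\delta\,(T^{-1}HU+U^*H^*T^{-*}).
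\]
By Lemma~\ref{lem:U}(b) and \eqref{update},
\[
\Sigma=\int G_C(pI-\Delta)G_C^*=\int G_0\,T(pI-\Delta)T^*G_0^* .
\]
Since $T-\delta p^{-1}HU=I+\delta Q$, completing the square gives
\begin{align*}
T(pI-\Delta)T^*&=p(I+\delta Q)(I+\delta Q)^*-\delta^2p^{-1}HH^*\\
&=p_\tau I+\delta^2\big(pQQ^*-p^{-1}HH^*\big).
\end{align*}
So \eqref{res} holds with $E_0=\delta^2(p^{-1}HH^*-pQQ^*)$. The function $U$ has cancelled, and Lemma~\ref{lem:D}(a) gives $\|E_0\|_D\lesssim\delta^2$ with no dependence on $n$.

\emph{2) The corrector.} Suppose that $C^{(j)}\in\Cscr_+$ and $\|Z_j\|_\infty\le1/2$. Then $C^{(j+1)}\in\Cscr_+$. With $Y_j=Z_j+Z_j^*$, the Newton equation reads $\Sigma=\int G_jp_\tau(I-Y_j)G_j^*$. By \eqref{update} we may take
\begin{align*}
E_{j+1}&=p_\tau\big[I-(I+Z_j)(I-Y_j)(I+Z_j)^*\big]\\
&=p_\tau\big[Z_j^2+Z_jZ_j^*+(Z_j^*)^2+Z_jY_jZ_j^*\big].
\end{align*}
By \eqref{GC}, there is a scalar Blaschke product $b$ of degree $n$ with $bZ_j^*\in H^\infty$. The last bracket is Hermitian and becomes analytic after multiplication by $b^2$. Lemma~\ref{lem:D}(a),(c) therefore gives $\|E_{j+1}\|_D\lesssim n\|Z_j\|_\infty^2$.

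\emph{3) Convergence.} We have found a number $\beta$ with $1\le\beta\lesssim1$ such that, under the smallness assumptions above,
\[
\|Z\|_\infty\le\beta,\qquad\|Z_0\|_\infty\le\beta\delta^2,\qquad\|Z_{j+1}\|_\infty\le\beta n\|Z_j\|_\infty^2 .
\]
Let $\delta\le1/(2\beta\sqrt n)$. By induction these assumptions hold, and $\beta n\|Z_j\|_\infty\le4^{-2^j}$ for all $j\ge0$. The products $(I+Z_j)\cdots(I+Z_0)$ and their inverses then converge uniformly on the closed disk. The linear map $C\mapsto CG$ is injective by reachability, so $C^{(j)}$ converges to a point of $\Cscr_+$. The residual \eqref{res} tends to zero, and by Theorem~\ref{thm:zhu} the limit is $C(\tau)$.
\end{proof}

We can now answer Problem~\ref{prob} and treat two classes of smoother priors.

\begin{corollary}\label{cor:final}
Fix $m$. The following bounds hold for all filter banks of order $n$ and all $\Sigma\in\range_+\Gamma$, and they are achieved with equal steps. In \emph{(a)} and \emph{(b)} we assume $\|\psi-1\|_\infty\le\eta\le1/2$, and $K$ depends only on $m$.

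\emph{(a)} If $\psi$ is rational of degree at most $\nu$, then $\Ncal\le\sqrt n\exp(K(1+\eta\nu))$. Consequently, \eqref{main} holds for $0<\eta\le\eta_0$ and $1\le\nu\le n-m$.

\emph{(b)} If $\psi$ is a trigonometric polynomial of degree $\nu\ge1$, then $\Ncal\le K\sqrt n\,\nu^{K\eta}$.

\emph{(c)} If $\psi\in C_+(\Tbb)$ is H\"older continuous, then $\Ncal\le K_\psi\sqrt n$, where $K_\psi$ depends only on $\psi$ and $m$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:upper}, it suffices to estimate $D(\psi)=D(\psi-1)$. In (a), Lemma~\ref{lem:D}(c) gives $D(\psi)\le2\pi\eta\nu$. The lower bound in \eqref{main} is Theorem~\ref{thm:lower} together with Remark~\ref{rem:m}.

In (b), take $b=\zeta^\nu$. For $|a|=r=\tanh x$ we have $\omega_b(a)=\sqrt{1-r^{2\nu}}\le\min\{1,2\sqrt\nu\,e^{-x}\}$. So $D(b)\le1+\log(2\sqrt\nu)$, and $D(\psi)\le\eta(4+\log\nu)$.

In (c), we may assume that the H\"older exponent $\alpha$ is less than $1/2$. Then
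\[
\omega_\psi(re^{i\theta})\le\|\psi-\psi(e^{i\theta})\|_{re^{i\theta}}=O((1-r)^\alpha)
\]
uniformly in $\theta$, so $D(\psi)<\infty$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

For rational and for H\"older priors, the continuation solver of \cite{Zhu} admits a step length that depends neither on the covariance nor on the poles of the filter bank. Its dependence on the prior is exponential in the seminorm $D(\psi)$, and this cannot be avoided. The priors in Theorem~\ref{thm:lower} have $D(\psi)\le2\pi\eta\nu$, so no bound that is polynomial in $n$ and subexponential in $D(\psi)$ can hold, under any rule for the step lengths. Theorem~\ref{thm:osc} shows in addition that a uniformly accurate piecewise polynomial approximation of the path, of bounded degree, may need exponentially many pieces.

These lower bounds concern the linear homotopy of the prior, and do not bound the complexity of the estimation problem itself. Theorem~\ref{thm:lower} does not cover damped correctors. We also have not determined whether the factor $\sqrt n$ in Theorem~\ref{thm:upper} is necessary.

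\end{document}
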